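\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\bsw}{\boldsymbol{w}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsalpha}{\boldsymbol{\alpha}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

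\title{Elementary proofs of quasi-uniformity\\ for two space-filling lattice designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the theorems of Sakai and Goda on two constructions of quasi-uniform lattice point sets in $[0,1]^d$. The first construction uses the best rational approximations to a vector $\bsalpha$ whose entries, together with $1$, form a basis of a real number field of degree $d+1$. We read off $d$ independent short lattice vectors from the multiplication table of the field. Quasi-uniformity and an isotropic discrepancy of $O(N^{-1/d})$ follow without quoting any theorem from the geometry of numbers or from Diophantine approximation. For $\alpha_j=2^{j/(d+1)}$ the argument bounds the mesh ratio by $28d^{3/2}$, whereas the earlier bound is at least exponential in $d$. The second construction selects a Korobov lattice with a prime number of points by LLL basis reduction. Here the reduced basis supplies the short vectors, and a pigeonhole argument replaces Minkowski's second theorem and Banaszczyk's transference theorem.
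\end{abstract}

\section{Introduction}\label{sec:introduction}

A design for a computer experiment should leave no large part of the domain unexplored, and it should not spend two runs on nearly the same input. These requirements lead to minimax and maximin designs, respectively \cite{JMY90}. A family of designs is quasi-uniform when it meets both up to constant factors, that is, when the ratio of its covering radius to its separation radius stays bounded \cite{PZ23}. In kernel interpolation the first radius controls the error and the second controls the stability \cite{W05}.

Among quasi-Monte Carlo point sets, lattices are natural candidates for such designs. Dick, Goda, Larcher, Pillichshammer and Suzuki \cite{DGLPS25} showed that quasi-uniform rank-1 lattice point sets exist in every dimension, and they characterized the quasi-uniform Kronecker sequences. Sakai and Goda \cite{SG26} then gave two constructions of such lattice point sets. One is explicit and starts from a basis $1,\alpha_1,\dots,\alpha_d$ of a real number field. The other searches through the Korobov lattices of prime size with the Lenstra--Lenstra--Lov\'asz (LLL) algorithm \cite{LLL82}.

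The proofs in \cite{SG26}, which are the only ones we know, draw on several outside results. For the explicit construction, the theorem that $\bsalpha$ is badly approximable is quoted first. The growth of the number of points and a lower bound on the shortest lattice vector are then taken from \cite{DGLPS25}. Finally, Minkowski's second theorem converts that lower bound into an upper bound on the last successive minimum, and hence on the covering radius. The discrepancy bound and the Korobov construction also use Banaszczyk's transference theorem \cite{B93}, and the former uses an estimate by the spectral test \cite{PS20,SP21}. Our purpose is to remove these ingredients by exhibiting $d$ independent short vectors in each lattice.

\begin{enumerate}
\item \emph{Explicit rank-1 lattices} (\cite[Theorems 3.2 and 3.3]{SG26}; Theorems~\ref{thm:main1} and~\ref{thm:disc} below). We compare both radii with the approximation error $\eps=\|N\bsalpha-\bsz\|_\infty$, instead of with $N^{-1/d}$. The triangle inequality shows that the points are at least $\eps/2$ apart. A single formula, \eqref{eq:vectors}, gives $d$ independent lattice vectors of length $O(\eps)$. Thus $\eps$ cancels in the mesh ratio, and its size need not be known. For $\alpha_j=p^{j/(d+1)}$ with a fixed prime $p$, the resulting constants for the mesh ratio and the isotropic discrepancy are polynomial in $d$.
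\item \emph{Korobov lattices of prime size} (\cite[Theorem 3.4]{SG26}; Theorem~\ref{thm:main2} below). The short vectors are the reduced basis that the search computes anyway. We keep the root count of \cite{SG26} for the dual lattice and pass to the lattice itself by the pigeonhole principle. The proof in \cite{SG26} treats the vectors returned by LLL as exact shortest vectors; ours also allows for the approximation factor.
\end{enumerate}

Several of our steps have clear antecedents. Comparing a Kronecker sequence with a rank-1 lattice goes back at least to Larcher \cite{L88}, and the separation and packing estimates in Theorem~\ref{thm:main1} are standard facts about best approximations; see the survey \cite{C13}. Producing new approximations by multiplication in a number field is classical \cite{P61,DFH26}. In an ideal lattice, one short vector likewise yields a full independent set of them \cite{LM06,PR07}, and Lyu \cite{L26} has recently used cyclotomic arithmetic to study a different family of Korobov lattices. The lattices considered here are not given as ideals. Our contribution is Lemma~\ref{lem:field}, which carries the multiplication idea over to them, and the shorter route that it opens.

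Section~\ref{sec:preliminaries} fixes the notation and proves the covering lemma used for both constructions. Section~\ref{sec:construction} contains the proofs of the three theorems. Section~\ref{sec:example} works out the standard choice of $\bsalpha$, and Section~\ref{sec:conclusion} comments on the scope of the method.

\section{Preliminaries}\label{sec:preliminaries}

Let $\NN$ denote the positive integers and fix $d\in\NN$. For $\bsx\in\RR^d$ put $\langle\bsx\rangle=\min_{\bsk\in\ZZ^d}\|\bsx-\bsk\|_\infty$. Then $\langle\bsx\rangle\le 1/2$, and $\langle\bsx-\bsy\rangle$ is a metric on the torus $\RR^d/\ZZ^d$. All cubes are axis-parallel.

\subsection{Quasi-uniform designs}

The \emph{covering radius}, \emph{separation radius} and \emph{mesh ratio} of a finite set $P\subset[0,1]^d$ are
\[
h(P)=\sup_{\bsx\in[0,1]^d}\min_{\bsy\in P}\|\bsx-\bsy\|_2,\qquad
q(P)=\frac12\min_{\substack{\bsx,\bsy\in P\\ \bsx\ne\bsy}}\|\bsx-\bsy\|_2,\qquad
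\rho(P)=\frac{h(P)}{q(P)},
\]
where the last two require $|P|\ge2$. We use the notion of \cite[Definition 2.2]{SG26}, which includes a growth condition.

\begin{definition}
A sequence of point sets $P_i\subset[0,1]^d$ of strictly increasing sizes $N_i$ is \emph{quasi-uniform} if both $\rho(P_i)$ and $N_{i+1}/N_i$ are bounded independently of $i$.
\end{definition}

\subsection{Lattices}

For a full-rank lattice $\Lambda\subset\RR^d$, let $\lambda_1(\Lambda)$ be the least Euclidean length of a non-zero vector of $\Lambda$. The \emph{dual lattice} $\Lambda^\perp$ consists of the vectors whose inner product with every vector of $\Lambda$ is an integer. Given $N\in\NN$ and $\bsz\in\ZZ^d$, put
\[
\Lambda_{N,\bsz}=\ZZ\,\frac{\bsz}{N}+\ZZ^d,\qquad P_{N,\bsz}=\Lambda_{N,\bsz}\cap[0,1)^d .
\]
The \emph{rank-1 lattice point set} $P_{N,\bsz}$ consists of the points $n\bsz/N$, $0\le n<N$, reduced modulo $\ZZ^d$. Directly from the definition,
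\[
\Lambda_{N,\bsz}^\perp=\{\bsw\in\ZZ^d\mid \bsw\cdot\bsz\equiv0 \pmod N\}.
\]

\subsection{Short vectors and covering}

The following familiar rounding argument is the only link between lattices and covering that we need; compare \cite[Lemmas 2.2 and 2.4]{DGLPS25}.

\begin{lemma}\label{lem:cover}
Suppose that $\Lambda_{N,\bsz}$ contains linearly independent vectors $\bsb_1,\dots,\bsb_d$ with $\|\bsb_j\|_\infty\le R$, and put $s=dR$. Then every closed cube of side $s$ meets $\Lambda_{N,\bsz}$. Moreover,
\[
Ns^d\ge1\qquad\text{and}\qquad h(P_{N,\bsz})\le\sqrt d\,s .
\]
\end{lemma}

\begin{proof}
Write the center of the cube as $\sum_j t_j\bsb_j$ and round each $t_j$ to a nearest integer. This moves the center by at most $s/2$ in each coordinate, so it gives a lattice point in the cube. Consequently the at most $N$ cubes of side $s$ centered at the points of $P_{N,\bsz}$ cover the torus, and $Ns^d\ge1$.

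The bound on $h$ is trivial if $s\ge1$. If $s<1$, each $\bsx\in[0,1)^d$ lies in a closed cube of side $s$ contained in $[0,1)^d$, and so within distance $\sqrt d\,s$ of $P_{N,\bsz}$. By continuity the same holds on $[0,1]^d$.
\end{proof}

\section{Quasi-uniformity of the two constructions}\label{sec:construction}

\subsection{Explicit rank-1 lattices}

Throughout this subsection, $\alpha_0=1,\alpha_1,\dots,\alpha_d$ is a basis over $\QQ$ of a field $K\subset\RR$, and $\bsalpha=(\alpha_1,\dots,\alpha_d)$. This is the hypothesis of the first construction of Sakai and Goda.

\begin{algo}[{\cite[Algorithm 3.1]{SG26}}]\label{alg:explicit}
Start from $N_1=1$, and let $N_{i+1}$ be the least integer $n>N_i$ with $\langle n\bsalpha\rangle<\langle N_i\bsalpha\rangle$. For $i\ge2$, round the entries of $N_i\bsalpha$ to the nearest integers to obtain $\bsz$, and output $P_i=P_{N_i,\bsz}$.
\end{algo}

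Since $K$ is closed under multiplication, there are $D\in\NN$ and integers $m_{jkl}$ such that
\[
D\alpha_j\alpha_k=\sum_{l=0}^d m_{jkl}\,\alpha_l\qquad(1\le j,k\le d).
\]
Our bounds depend on $\bsalpha$ only through the constant
\[
A=\max_{1\le j,k\le d}\Bigl(\,\sum_{l=1}^d|m_{jkl}|+D\bigl(|\alpha_j|+|\alpha_k|+1\bigr)\Bigr).
\]

Replacing each $\alpha_j$ by its approximation $z_j/N$ defines a linear map $K\to\QQ$ that is almost multiplicative. The short vectors record its failure to be exactly multiplicative.

\begin{lemma}\label{lem:field}
Let $N\in\NN$, let $\bsz$ be obtained by rounding the entries of $N\bsalpha$, and put $\eps=\langle N\bsalpha\rangle$. Then $\Lambda_{N,\bsz}$ contains linearly independent vectors $\bsb_1,\dots,\bsb_d$ with $\|\bsb_j\|_\infty\le A\eps$.
\end{lemma}

\begin{proof}
Let $\varphi\colon K\to\QQ$ be the $\QQ$-linear map with $\varphi(1)=1$ and $\varphi(\alpha_j)=z_j/N$ for $1\le j\le d$. Define $\bsb_j=(b_{j1},\dots,b_{jd})$ by
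\begin{equation}\label{eq:vectors}
b_{jk}=DN\bigl(\varphi(\alpha_j\alpha_k)-\varphi(\alpha_j)\varphi(\alpha_k)\bigr)
=m_{jk0}N+\sum_{l=1}^d m_{jkl}z_l-Dz_j\frac{z_k}{N}.
\end{equation}
Thus $\bsb_j$ is an integer vector minus an integer multiple of $\bsz/N$, and it lies in $\Lambda_{N,\bsz}$.

Substitute $z_l=N\alpha_l+e_l$, where $|e_l|\le\eps\le1/2$. The two terms $DN\alpha_j\alpha_k$ cancel, leaving
\[
|b_{jk}|=\Bigl|\sum_{l=1}^d m_{jkl}e_l-D\Bigl(\alpha_je_k+\alpha_ke_j+\frac{e_je_k}{N}\Bigr)\Bigr|\le A\eps .
\]

The $\bsb_j$ are rational vectors, so it is enough to check independence over $\QQ$. Suppose that $\sum_j r_j\bsb_j=\bszero$ with $r_j\in\QQ$, and put $\beta=\sum_{j=1}^d r_j(\alpha_j-\varphi(\alpha_j))$. Then $\varphi(\beta)=0$, and $DN\varphi(\beta\alpha_k)=\sum_j r_jb_{jk}=0$ for $1\le k\le d$. Hence $\varphi$ vanishes on $\beta K$. As $K$ is a field and $\varphi(1)=1$, this forces $\beta=0$. Since $1,\alpha_1,\dots,\alpha_d$ are independent, all $r_j$ vanish.
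\end{proof}

We can now prove \cite[Theorem 3.2]{SG26}, with explicit constants.

\begin{theorem}\label{thm:main1}
Let $1,\alpha_1,\dots,\alpha_d$ be a basis of a real number field. Then Algorithm~\ref{alg:explicit} produces an infinite sequence of point sets, and for every $i\ge2$,
\[
|P_i|=N_i,\qquad \rho(P_i)\le4Ad^{3/2},\qquad N_{i+1}\le(dA)^dN_i .
\]
In particular, $(P_i)_{i\ge2}$ is quasi-uniform.
\end{theorem}

\begin{proof}
Write $N=N_i$ and $\eps=\langle N\bsalpha\rangle=\|N\bsalpha-\bsz\|_\infty$. We have $\eps>0$ because $\alpha_1$ is irrational. The algorithm lists the successive record minima of $\langle n\bsalpha\rangle$, so $\langle n\bsalpha\rangle\ge\eps$ for $1\le n\le N$.

\emph{Separation.} For $1\le n\le N/2$, the triangle inequality gives
\[
\Bigl\langle\frac{n\bsz}{N}\Bigr\rangle\ge\langle n\bsalpha\rangle-\frac nN\|N\bsalpha-\bsz\|_\infty\ge\frac\eps2 .
\]
The left-hand side does not change when $n$ is replaced by $N-n$, so it is at least $\eps/2$ for all $1\le n<N$. Hence the $N$ points are distinct, and $q(P_i)\ge\eps/4$ for $i\ge2$.

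\emph{Covering.} Lemmas~\ref{lem:field} and~\ref{lem:cover} give $h(P_i)\le d^{3/2}A\eps$. Dividing, we obtain $\rho(P_i)\le4Ad^{3/2}$.

\emph{Growth.} Here we allow $i\ge1$. If $\langle n\bsalpha\rangle\ge\eps$ for $1\le n<M$, then the open cubes of side $\eps$ centered at $n\bsalpha$, $0\le n<M$, are disjoint on the torus, so $M\eps^d\le1$. Therefore $N_{i+1}$ exists, and we may take $M=N_{i+1}$. Together with the volume bound in Lemma~\ref{lem:cover}, this gives
\begin{equation}\label{eq:volume}
N_{i+1}\eps^d\le1\le N_i(dA\eps)^d .
\end{equation}
Cancelling $\eps^d$ completes the proof.
\end{proof}

The same vectors yield \cite[Theorem 3.3]{SG26}. The \emph{isotropic discrepancy} of a finite set $P\subset[0,1)^d$ is
\[
J(P)=\sup_C\left|\frac{|P\cap C|}{|P|}-\vol(C)\right|,
\]
where $C$ ranges over the convex subsets of $[0,1)^d$. As in \cite{PS20,SP21}, we bound the error by the volume of a layer around the boundary of $C$. Forming the layer with a cube lets us estimate its volume one coordinate at a time.

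\begin{theorem}\label{thm:disc}
Under the hypothesis of Theorem~\ref{thm:main1}, $J(P_i)\le2Ad^2N_i^{-1/d}$ for every $i\ge2$.
\end{theorem}

\begin{proof}
Keep the notation above, and put $\Lambda=\Lambda_{N,\bsz}$, $s=dA\eps$ and $Q=[-s/2,s/2]^d$. By \eqref{eq:volume} we have $s\le dAN^{-1/d}$, so it suffices to prove $J(P_i)\le2ds$. Since $J(P_i)\le1$, we may assume $ds\le1$.

For a convex set $C\subset[0,1)^d$, consider the convex sets $C^+=C+Q$ and $C^-=\{\bsy\mid\bsy+Q\subset C\}$. By Lemmas~\ref{lem:field} and~\ref{lem:cover}, every translate $\Lambda+\bsx$ equals $\Lambda+\bsu$ for some $\bsu\in Q$. Translating by $\pm\bsu$ shows that
\[
|(\Lambda+\bsx)\cap C^-|\le|\Lambda\cap C|\le|(\Lambda+\bsx)\cap C^+| .
\]
Integrate over $\bsx\in[0,1)^d$. As $\Lambda$ is a union of $N$ distinct cosets of $\ZZ^d$, we get
\[
\vol(C^-)\le\frac{|P_i\cap C|}{N}\le\vol(C^+).
\]

The cube $Q$ is the sum of $d$ centered coordinate segments of length $s$. Thus $C^+$ arises from $C$ in $d$ steps, the $j$-th of which lengthens each non-empty chord in the $j$-th coordinate direction by $s$. At that step the projection along this direction has $(d-1)$-dimensional volume at most $(1+s)^{j-1}$. By Fubini's theorem,
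\[
\vol(C^+)-\vol(C)\le\sum_{j=1}^d s(1+s)^{j-1}=(1+s)^d-1\le e^{ds}-1\le2ds .
\]
Likewise, $C^-$ arises from $C$ in $d$ steps, each of which shortens the chords of a convex subset of $[0,1)^d$ in one coordinate direction by at most $s$. Hence $\vol(C)-\vol(C^-)\le ds$, and the claim follows.
\end{proof}

\subsection{Korobov lattices selected by basis reduction}

Now let $N$ be prime. For $1\le a<N$, put $\bsz_a=(1,a,\dots,a^{d-1})$ and $\Lambda_a=\Lambda_{N,\bsz_a}$. The \emph{Korobov lattice point set} $P_{N,\bsz_a}$ has $N$ points, since the first entry of $\bsz_a$ is $1$.

\begin{algo}[{\cite[Algorithm 3.2]{SG26}}]\label{alg:lll}
For each $a$, compute LLL-reduced bases of $\Lambda_a$ and $\Lambda_a^\perp$. Take a shortest member of each basis, and let the score $S(a)$ be the product of their Euclidean lengths. Return a parameter $a^*$ of largest score.
\end{algo}

We use the definition of a reduced basis from \cite{LLL82}. If $\bsb_1^*,\dots,\bsb_d^*$ are the Gram--Schmidt vectors of $\bsb_1,\dots,\bsb_d$, with $\bsb_j=\bsb_j^*+\sum_{l<j}\mu_{jl}\bsb_l^*$, it requires
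\[
|\mu_{jl}|\le\tfrac12\qquad\text{and}\qquad
\|\bsb_{l+1}^*\|_2^2\ge\bigl(\tfrac34-\mu_{l+1,l}^2\bigr)\|\bsb_l^*\|_2^2 .
\]
The next lemma is standard \cite{LLL82,L83}, and we include its proof.

\begin{lemma}\label{lem:lll}
A reduced basis $\bsb_1,\dots,\bsb_d$ of a lattice $\Lambda$ satisfies
\[
\|\bsb_1\|_2\le2^{d/2}\lambda_1(\Lambda)\qquad\text{and}\qquad
\max_j\|\bsb_j\|_2\le\frac{2^{d/2}}{\lambda_1(\Lambda^\perp)} .
\]
\end{lemma}

\begin{proof}
The definition gives $\|\bsb_l^*\|_2^2\le2\|\bsb_{l+1}^*\|_2^2$, and so
\[
\|\bsb_j\|_2^2\le\sum_{l\le k}\|\bsb_l^*\|_2^2\le2^d\|\bsb_k^*\|_2^2\qquad(j\le k).
\]
A lattice vector whose last non-zero coefficient is the $k$-th has length at least $\|\bsb_k^*\|_2$, which proves the first bound. The vector $\bsb_d^*/\|\bsb_d^*\|_2^2$ has inner products $0,\dots,0,1$ with the basis, so it belongs to $\Lambda^\perp$. Hence $\|\bsb_d^*\|_2\le1/\lambda_1(\Lambda^\perp)$, which proves the second.
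\end{proof}

It remains to find one parameter with a large score. The first half of the next proof is the root count of \cite{SG26}, carried out in a cube. The second half is the pigeonhole argument of Siegel's lemma.

\begin{lemma}\label{lem:exist}
For every prime $N$ there is $a\in\{1,\dots,N-1\}$ with $\lambda_1(\Lambda_a)\lambda_1(\Lambda_a^\perp)\ge6^{-d}/\sqrt d$.
\end{lemma}

\begin{proof}
Put $t=N^{1/d}/6$. There are at most $(3t)^d=N/2^d$ non-zero $\bsw\in\ZZ^d$ with $\|\bsw\|_\infty\le t$: there are none if $t<1$, and otherwise $2t+1\le3t$. For each of them, $\bsw\cdot\bsz_a$ is a non-zero polynomial in $a$ modulo $N$, so it has at most $d-1$ roots. Since $(d-1)N/2^d<N/2\le N-1$, some $a\in\{1,\dots,N-1\}$ is a root of none of these polynomials. For this $a$ we have $\lambda_1(\Lambda_a^\perp)>t$.

Let $H=\lfloor t\rfloor+1$. By the choice of $a$, the $H^d$ integers $\bsw\cdot\bsz_a$ with $\bsw\in\{0,\dots,H-1\}^d$ are distinct modulo $N$. If $\bsv\in\Lambda_a\setminus\ZZ^d$, then $N\bsv$ is a non-zero integer vector congruent to $n\bsz_a$ modulo $N$, where $N\nmid n$. So the $H^d$ integers $\bsw\cdot N\bsv$ are also distinct. They lie in an interval of length $(H-1)\|N\bsv\|_1$, whence
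\[
H^d\le(H-1)\|N\bsv\|_1+1\le H\|N\bsv\|_1 .
\]
Thus $\|\bsv\|_1\ge t^{d-1}/N$. The same bound holds for non-zero $\bsv\in\ZZ^d$, because $t^{d-1}\le N$. Therefore $\lambda_1(\Lambda_a)\lambda_1(\Lambda_a^\perp)\ge t^d/(N\sqrt d)=6^{-d}/\sqrt d$.
\end{proof}

Combining the two lemmas proves \cite[Theorem 3.4]{SG26}.

\begin{theorem}\label{thm:main2}
For every prime $N$, the parameter returned by Algorithm~\ref{alg:lll} satisfies
\[
\rho(P_{N,\bsz_{a^*}})\le2d^2\,17^d .
\]
As $N$ runs through the primes in increasing order, these point sets form a quasi-uniform sequence. The same holds if $S(a)$ is replaced by the exact product $\lambda_1(\Lambda_a)\lambda_1(\Lambda_a^\perp)$.
\end{theorem}

\begin{proof}
Put $E(a)=\lambda_1(\Lambda_a)\lambda_1(\Lambda_a^\perp)$. The first bound of Lemma~\ref{lem:lll}, applied to both lattices, gives $E(a)\le S(a)\le2^dE(a)$. With either score, Lemma~\ref{lem:exist} therefore yields $E(a^*)\ge12^{-d}/\sqrt d$.

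Write $\Lambda=\Lambda_{a^*}$ and $P=P_{N,\bsz_{a^*}}$. Since $P\subset\Lambda$, we have $q(P)\ge\lambda_1(\Lambda)/2$. The second bound of Lemma~\ref{lem:lll} and Lemma~\ref{lem:cover} give $h(P)\le d^{3/2}2^{d/2}/\lambda_1(\Lambda^\perp)$. Hence
\[
\rho(P)\le\frac{2d^{3/2}2^{d/2}}{E(a^*)}\le2d^2(12\sqrt2)^d\le2d^2\,17^d .
\]
By Bertrand's postulate the ratio of consecutive primes is less than $2$, so the growth condition holds as well.
\end{proof}

\section{An example}\label{sec:example}

The experiments in \cite{SG26} use $\alpha_j=p^{j/(d+1)}$ for a prime $p$. Together with $1$, these numbers form a basis of a field, since $x^{d+1}-p$ is irreducible. The product $\alpha_j\alpha_k$ is $\alpha_{j+k}$ if $j+k\le d$, and $p\,\alpha_{j+k-d-1}$ otherwise. So we may take $D=1$, and then $A\le3p+1$. Theorems~\ref{thm:main1} and~\ref{thm:disc} specialize as follows.

\begin{corollary}\label{cor:power}
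Let $p$ be prime and $\alpha_j=p^{j/(d+1)}$. For all $d\ge1$ and $i\ge2$, the output of Algorithm~\ref{alg:explicit} satisfies
\[
\rho(P_i)\le(12p+4)\,d^{3/2}\qquad\text{and}\qquad J(P_i)\le(6p+2)\,d^2N_i^{-1/d}.
\]
\end{corollary}

In this case \eqref{eq:vectors} reads $b_{jk}=z_{j+k}-z_jz_k/N$, with the conventions $z_0=N$ and $z_{l+d+1}=pz_l$. For instance, $d=p=2$ and $N=46$ give $\bsz=(58,73)$, and
\[
\bsb_1=\Bigl(73-\frac{58^2}{46},\;92-\frac{58\cdot73}{46}\Bigr)=\frac{(-6,-2)}{46},\qquad
\bsb_2=\Bigl(92-\frac{58\cdot73}{46},\;116-\frac{73^2}{46}\Bigr)=\frac{(-2,7)}{46}.
\]

\begin{remark}
The route through Minkowski's second theorem in \cite{SG26} cannot give a polynomial bound. The estimate from \cite[Lemma 2.4]{SG26} that is used there equals $\sqrt d/\Delta$, where $\Delta$ is the density of the packing by balls of radius $\lambda_1(\Lambda)/2$ centered at the lattice points. Blichfeldt's bound $\Delta\le(d+2)2^{-d/2-1}$ \cite{B29} shows that this estimate grows at least exponentially in $d$, whatever $\bsalpha$ is chosen.
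\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

For both constructions, we obtained the covering bound by rounding with respect to $d$ independent short vectors. These came from the multiplication table of a number field in one case and from the reduced basis in the other. Apart from the fact that the LLL algorithm returns a reduced basis, the only quoted result in the proofs of the three theorems is Bertrand's postulate.

In particular, the bad approximability of $\bsalpha$, a classical theorem of Perron \cite{P21}, is now a consequence of the argument. Lemmas~\ref{lem:field} and~\ref{lem:cover} apply to every $N\in\NN$ and give $\langle N\bsalpha\rangle\ge N^{-1/d}/(dA)$. On the other hand, Lemma~\ref{lem:field} uses the number field hypothesis of \cite[Algorithm 3.1]{SG26} in an essential way, so it says nothing about other badly approximable vectors.

The polynomial dependence on $d$ is established only for the two bounds in Corollary~\ref{cor:power}. Our bound on $N_{i+1}/N_i$ and our bound on the mesh ratio of the Korobov lattices both grow at least exponentially in $d$. It would be interesting to know whether Algorithm~\ref{alg:lll} also achieves a mesh ratio polynomial in $d$ for all sufficiently large primes.

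\end{document}
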